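# Online Bernstein–von Mises theorem under Monte Carlo error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online variational Bayes replaces the posterior by a normal distribution after every mini-batch. When these projections are exact, the result is known to merge with the full posterior. In practice, each projection is computed from $M$ Monte Carlo draws. We ask whether the Monte Carlo errors average out along the stream, and show that they do not. We consider regular $p$-dimensional models and the affine-equivariant parametrization of the normal family. With independent draws, the online Bernstein–von Mises theorem fails for every $M$, every mini-batch size and every normal prior. If $p<8M$, the procedure is locally consistent, but its normalized precision has a random limit, which is a scaled $\chi^2_{4M+2}$ variable when $p=1$. If also $p>(8M+2)/3$, the mean converges polynomially more slowly than the parametric rate. If $p\ge 8M+2$, the procedure is inconsistent with probability one, even in conjugate models. In contrast, one antithetic pair of draws per update restores the theorem in every dimension after a warm start.

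## 1 Introduction

When data arrive in a stream, one would like to update the posterior after each mini-batch and then discard the data. Outside conjugate models this requires an approximation at every step, and the usual choice is a normal distribution (Opper, 1998; Nguyen et al., 2018; Lambert et al., 2022).

Let $L_t(\theta)$, $\theta\in\mathbb R^p$, be the log-likelihood of the $t$-th mini-batch $\mathbf D_t$. Let $n$ be the mini-batch size and $N=nt$. Gaussian online variational Bayes (VB) maximizes the evidence lower bound (ELBO) over normal distributions $Q$:
$$
\Pi_t=\operatorname*{argmax}_{Q}\ \big\{\mathbb E_Q L_t(\theta)-\mathrm{KL}(Q;\Pi_{t-1})\big\}. \tag{1}
$$
Lee, Choi and Chae (2025) proved an *online Bernstein–von Mises (BvM) theorem* for this recursion. If $n$ is large relative to $p$ and $\log N$, then $\Pi_t$ is close in total variation to the full posterior $\Pi(\cdot\mid\mathbf D_{1:t})$.

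Their theorem concerns the exact maximizer. The expectation in (1) rarely has a closed form, however, and it is commonly replaced by an average over $M$ draws, as in their own experiments. This raises the question studied here:

> Does the online BvM theorem survive when each update uses a fixed number of Monte Carlo draws?

A positive answer is plausible. Each estimated ELBO is unbiased, the draws are independent across updates, and $Mt$ draws are used in total. Nevertheless, the answer for independent draws is negative, and the form of the failure depends on $p$ and $M$ but not on $n$.

| Draws | Range | Behavior as $N\to\infty$ | Theorem |
|---|---|---|---|
| independent | all $p,M$ | the online BvM theorem fails | 1 |
| independent | $p<8M$ | the normalized precision has a random limit | 3 |
| independent | $p^2\le M$ | the mean keeps the rate $N^{-1/2}$ | 3 |
| independent | $p=1$ | the efficiency is exactly $1-1/(2M)$ | 4 |
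| independent | $(8M+2)/3<p<8M$ | the rate is polynomially slower, and credible ellipsoids eventually miss the truth | 5 |
| independent | $p\ge 8M+2$ | the procedure is almost surely inconsistent | 6 |
| antithetic | all $p$, even $M\ge 2$ | the online BvM theorem holds with error $N^{-1/2+o(1)}$ | 7 |

Theorems 1 and 6 are unconditional. The other theorems hold on the event that the procedure is consistent, which has probability close to one after a warm start (Proposition 2). Throughout, $p$, $n$ and $M$ are fixed. We do not decide consistency for the two values $p=8M$ and $p=8M+1$.

Section 2 defines the procedure, and Section 3 explains the mechanism. Sections 4 and 5 treat independent draws, Section 6 treats antithetic draws, and Section 7 lists open problems. The proofs are in the appendices.

### 1.1 Related works

**Online BvM theorems.** The closest results are those of Lee, Choi and Chae (2025) and of Lee, Choi, Kim and Chae (2026). The second paper treats $n=1$, using a warm start and a closed-form update based on exact Hessians. Both give non-asymptotic bounds, and neither analyzes Monte Carlo error. Ohn (2026) studies rates for online learning with approximate posteriors. Jones et al. (2024) propose sampling-based online updates. We know of no earlier limit theory for the Monte Carlo version of (1).

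**Monte Carlo variational inference.** For a single fixed target, Giordano et al. (2024) and Burroni et al. (2024) study the maximizer of a sampled ELBO, and Wu and Gardner (2024) study stochastic natural gradients. Giordano et al. show that their full-covariance objective is degenerate unless the number of draws is of the order of the dimension. The failure found here is different. The KL term in (1) is exact, so every update is well posed even when $M=1$, and the damage comes from accumulation.

We use the symmetric local parametrization of Glasmachers et al. (2010) and Lin et al. (2021). Antithetic sampling is due to Hammersley and Morton (1956). Miller et al. (2017) remove low-order Taylor terms from reparameterization gradients to reduce their variance.

**Probabilistic tools.** Limit theorems on the event of convergence, and non-convergence theorems, are standard forms of result in stochastic approximation (Pemantle, 1990; Pelletier, 1998). Our limiting diffusion is related to the Wishart process of Bru (1991). The formulas for $p=1$ use the time change of Lamperti (1972) and the identity of Dufresne (1990).

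### 1.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $d_V$ for the total variation distance. The set of symmetric positive definite matrices is $\mathcal S^p_{++}$, and $\operatorname{sym}(A)=(A+A^\top)/2$. The positive constants $c$ and $K$ may change from line to line. They depend only on the law of $L_1$ and on the sampling scheme, unless a subscript indicates otherwise.

## 2 Preliminaries

### 2.1 Setup for online learning with Monte Carlo draws

Write $\Pi_t=\mathcal N(\mu_t,\Sigma_t)$, where $\Sigma_t=C_tC_t^\top$, and let $\Omega_t=\Sigma_t^{-1}$. Every nonsingular normal distribution is the law of $\mu_{t-1}+C_{t-1}(m+SZ)$, with $Z\sim\mathcal N(0,I_p)$, for exactly one pair $(m,S)\in\mathbb R^p\times\mathcal S^p_{++}$. The Monte Carlo version of (1) is therefore
$$
(m_t,S_t)=\operatorname*{argmax}_{m,S}\Big\{\frac1M\sum_{j=1}^M L_t\big(\mu_{t-1}+C_{t-1}(m+SZ_{t,j})\big)-\frac{|m|^2+\operatorname{tr}S^2-p}{2}+\log\det S\Big\}, \tag{2}
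$$
followed by $\mu_t=\mu_{t-1}+C_{t-1}m_t$ and $C_t=C_{t-1}S_t$.

The draws $Z_{t,j}$ are standard normal. They are independent of the data and independent across $t$. We consider two schemes.

- **(IID)** The vectors $Z_{t,1},\dots,Z_{t,M}$ are independent. Set $\kappa=1/M$.
- **(ANT)** $M$ is even, the first $M/2$ draws are independent, and the others are their negatives. Set $\kappa=0$.

In both cases the average $\bar z$ of the $M$ draws has covariance $\kappa I_p$. Like (1), the recursion (2) commutes with affine changes of the parameter. The law of $(\Pi_t)$ does not depend on the choice of the initial square root.

The recursion starts at a time $t_0\ge0$ from any normal distribution $\Pi_{t_0}$, which may depend on $\mathbf D_{1:t_0}$. The case $t_0=0$ is a start from the prior. The full posterior always refers to a fixed normal prior.

### 2.2 Assumptions and definitions

The mini-batches are i.i.d. under a true parameter $\theta_0$. The following conditions are assumed throughout.

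- **(A0)** Almost surely, $L_1$ is concave and three times continuously differentiable. The variable
$$G=1+|\nabla L_1(\theta_0)|+\sup_\theta\|\nabla^2L_1(\theta)\|+\sup_\theta\|\nabla^3L_1(\theta)\|$$
has finite moments of all orders.
- **(A1)** $\mathbb E\nabla L_1(\theta_0)=0$, and $\operatorname{Var}\nabla L_1(\theta_0)=-\mathbb E\nabla^2L_1(\theta_0)=F\in\mathcal S^p_{++}$.

Define the normalized precision, the normalized error and the consistency event by
$$
X_t=t^{-1}F^{-1/2}\Omega_tF^{-1/2},\qquad U_t=(tF)^{1/2}(\mu_t-\theta_0),\qquad \mathcal E=\{\mu_t\to\theta_0,\ \Sigma_t\to0\}.
$$
An online BvM theorem would force $X_t\to I_p$ in probability and $U_t\Rightarrow\mathcal N(0,I_p)$.

## 3 High-level overview

### 3.1 Proof framework

This subsection is informal. Take $\theta_0=0$ and $F=I_p$, and let $g=\nabla L_{t+1}(\mu_t)$. The leading terms of the update are
$$
\Omega_{t+1}-\Omega_t\approx-\nabla^2L_{t+1}(\mu_t)-\operatorname{sym}\big(g\,\bar z^\top C_t^{-1}\big).
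$$
The first term is the new information and has order one. The second has mean zero but order $\sqrt{t/M}$. After $t$ updates these errors add up to order $t/\sqrt M$, which is comparable to $\Omega_t$ itself. Their squares also contribute a drift.

On the time scale $s=\log t$, the pair $(X_t,U_t)$ follows the diffusion
$$
\begin{aligned}
dX&=\Big[\Big(1+\frac{\kappa(p+2)}8\Big)I_p+\Big(\frac\kappa8\operatorname{tr}X^{-1}-1\Big)X\Big]ds+\sqrt\kappa\,\operatorname{sym}(X^{1/2}dW),\\
dU&=\big(\tfrac12I_p-X^{-1}\big)U\,ds+X^{-1}d\beta .
\end{aligned} \tag{3}
$$
Here $W$ and $\beta$ are independent standard Brownian motions in $\mathbb R^{p\times p}$ and $\mathbb R^p$.

Up to a scalar factor and a time change, $X$ is a Wishart process with $4M+1+p/2$ degrees of freedom. The critical number for such a process to become singular is $p+1$, which suggests the threshold $p=8M$. We prove stability below this threshold and instability above it by Lyapunov functions for the discrete recursion.

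### 3.2 Example: logistic regression under random design

Conditions (A0) and (A1) hold for logistic regression whenever the covariates have all moments and a nonsingular second moment matrix. This includes the Gaussian design of Lee, Choi and Chae (2025). They also hold for the normal location model, in which (1) is exact Bayesian updating.

Take one draw per update in either model. For $p=1$, half of the Fisher information is lost. For $p=7$, the error of a consistent run lies between $N^{-1/13-o(1)}$ and $N^{-1/16+o(1)}$. For $p\ge10$, almost no run is consistent.

## 4 Limit of the sequential posterior

**Theorem 1 (Failure of the online BvM theorem).** *Under (IID), for every $p$, $n$, $M$ and every initial distribution, $d_V(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t}))$ does not converge to zero in probability.*

To describe what happens instead, we first show that consistency is possible below the threshold.

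**Proposition 2 (Local stability).** *Assume either (IID) with $p<8M$, or (ANT). Start the recursion at time $k$ from distributions such that $\mu_k\to\theta_0$ and $X_k\to I_p$ in probability as $k\to\infty$. Then $\mathbb P(\mathcal E)\to1$.*

The Laplace approximation based on the first $k$ mini-batches is one such start.

**Theorem 3 (Random limiting precision).** *Assume (IID) with $p<8M$. The first equation of (3) has a unique invariant law $\nu_{p,M}$. This law has a density and satisfies $\int X^{-1}\,d\nu_{p,M}=I_p$. For every initial distribution with $\mathbb P(\mathcal E)>0$,*
$$X_t\Rightarrow\nu_{p,M}\quad\text{conditionally on }\mathcal E .$$
*If $p^2\le M$, then $(X_t,U_t)$ converges in the same sense to the unique invariant law of (3).*

The limit depends on neither the model nor the mini-batch size. In one dimension it can be described exactly.

**Theorem 4 (Exact loss in one dimension).** *Assume (IID) with $p=1$, and let $(X,U)$ have the limit law of Theorem 3. Then*
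$$
X\sim\frac{\chi^2_{4M+2}}{4M},\qquad \mathbb EU=0,\qquad \mathbb EU^2=\frac{2M}{2M-1}.
$$
*Let $T_{4M}$ have Student's distribution with $4M$ degrees of freedom. If $\mathbb P(\mathcal E)>0$, then for every $z>0$,*
$$
\lim_{t\to\infty}\mathbb P\big(|\mu_t-\theta_0|\le z\,\Sigma_t^{1/2}\,\big|\,\mathcal E\big)\le\mathbb P(|T_{4M}|\le z)<\mathbb P(|\mathcal N(0,1)|\le z).
$$

For $M=1$, a nominal 95% interval has limiting coverage below 88%. Lee, Choi and Chae (2025) observed conservative intervals for small $n$ and suggested a safety effect of sequential updating. Theorem 4 shows that, in the limit, Monte Carlo error acts in the opposite direction. At their value $M=10^3$ the efficiency loss is only 0.05%, so we do not claim to explain their numerical results.

## 5 Phase transitions in the dimension

In higher dimensions the precision also rotates at random. Since $\Sigma_t$ is the gain matrix in the update of the mean, this can change the rate of convergence.

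**Theorem 5 (Loss of the parametric rate).** *Assume (IID) with $(8M+2)/3<p<8M$. For every initial distribution, almost surely on $\mathcal E$,*
$$
N^{-\frac{8M-p}{8M+p-2}-o(1)}\ \le\ |\mu_t-\theta_0|\ \le\ N^{-\frac{8M-p}{16M}+o(1)},\qquad \|\Sigma_t\|=N^{-1+o(1)}.
$$
*In this range $(8M-p)/(8M+p-2)<1/2$. Consequently, almost surely on $\mathcal E$, the credible ellipsoid of any fixed level excludes $\theta_0$ for all large $t$, and $d_V(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t}))\to1$.*

As $p/(8M)\to1$, both exponents tend to zero and their ratio tends to one. Just beyond this point, consistency is impossible.

**Theorem 6 (Inconsistency).** *Assume (IID) with $p\ge8M+2$. There is a constant $c>0$ such that, for every initial distribution,*
$$
\limsup_{t\to\infty}\int|\theta-\theta_0|^2\,d\Pi_t(\theta)\ge c\qquad\text{almost surely}.
$$

No warm start avoids this conclusion, however many observations it uses.

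## 6 Online Bernstein–von Mises theorem with antithetic draws

Antithetic draws have $\bar z=0$, which removes the term of order $\sqrt t$ in Section 3.1. A single pair still explores only one direction of $\mathbb R^p$, so each update remains a poor approximation of (1). The remaining errors, however, do average out.

**Theorem 7 (Online BvM theorem).** *Assume (ANT), with any $p$, any $n\ge1$ and any even $M\ge2$. For every initial distribution, almost surely on $\mathcal E$,*
$$
d_V\big(\Pi_t,\Pi(\cdot\mid\mathbf D_{1:t})\big)\le N^{-1/2+o(1)}.
$$

By Proposition 2, this conclusion holds with probability arbitrarily close to one after a warm start. Thus two antithetic draws achieve what no fixed number of independent draws can.

**Remark.** The proofs use (2) only through the conclusions of Lemma A.1. These also hold for the explicit update
$$
\mu_t=\mu_{t-1}+\Sigma_{t-1}\frac1M\sum_j\nabla L_t(\theta_j),\qquad \Omega_t=\Omega_{t-1}+\widehat H+\tfrac12\widehat H\Sigma_{t-1}\widehat H,
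$$
where $\theta_j=\mu_{t-1}+C_{t-1}Z_{t,j}$ and $\widehat H=-\operatorname{sym}\big(M^{-1}\sum_j\nabla L_t(\theta_j)(\theta_j-\mu_{t-1})^\top\Omega_{t-1}\big)$. Indeed, in the notation of that lemma, this update has $S^{-2}=I_p-B+B^2/2$. It is a unit step of the learning rule of Lin et al. (2020) with the prior term computed exactly, and all our results apply to it.

## 7 Discussion

Unbiasedness of a Monte Carlo ELBO is not enough for online Bayesian inference. Each output becomes the next prior, and the error of one update grows with the precision already accumulated. Centering the draws removes the problem at no extra cost.

Several questions remain open.

- We have not decided consistency for $p\in\{8M,8M+1\}$.
- For $\sqrt M<p\le(8M+2)/3$, we do not know where the rate $N^{-1/2}$ is lost.
- We have not determined $\mathbb P(\mathcal E)$ for a diffuse start when $\kappa p<8$.
- For $p>1$, a Cholesky parametrization of the draws gives a different recursion, whose thresholds may differ.

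## Appendix A. Notations and technical lemmas

By affine equivariance we take $\theta_0=0$ and $F=I=I_p$. Then $X_t=\Omega_t/t$ and $U_t=\sqrt t\,\mu_t$. Let $\mathcal F_t$ be generated by the data and draws up to time $t$.

Let $R(\theta)=\mathbb E[L_1(0)-L_1(\theta)]$. This function is nonnegative and convex, its Hessian is bounded, and $\nabla R(\theta)=\theta+O(|\theta|^2)$.

For a single step from $t$ to $t+1$, we drop the time index. Primes denote new values, $\Delta$ denotes increments, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Put
$$
A=C^\top C,\qquad\sigma^2=\operatorname{tr}\Sigma=\operatorname{tr}A,\qquad\varepsilon=|\mu|+\sigma,\qquad y=C^{-1}\mu .
$$
In one-step estimates, $O(x)$ denotes a quantity of norm at most $Kx\,(G+\sum_j|Z_j|)^K$, where $G$ and the $Z_j$ belong to the new mini-batch. By (A0), its conditional $q$-th moment is at most $K_qx^q$. These estimates are uniform in the condition number of $\Sigma$.

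We use four standard facts.

- **(F1)** A locally square-integrable martingale with predictable quadratic variation $v_t$ is almost surely $O(1+v_t^{1/2+\delta})$, for every $\delta>0$.
- **(F2)** Suppose nonnegative adapted sequences satisfy $\mathbb E_ta_{t+1}\le a_t-b_t+c_t$ and $\sum c_t<\infty$ almost surely. Then $a_t$ converges and $\sum b_t<\infty$ almost surely (Robbins and Siegmund, 1971).
- **(F3)** A sequence of processes converges weakly to a well-posed, non-explosive diffusion if the initial values converge and the following hold up to the exit from each compact set: the largest jump vanishes in $L^2$, and the conditional means and covariances of the increments per unit time approach the diffusion's coefficients uniformly in probability (Ethier and Kurtz, 1986, Theorem 7.4.1, with localization).
- **(F4)** Consider a diffusion on a connected open set, with smooth coefficients, a positive definite diffusion matrix and generator $\mathcal L$. Its transition laws charge every nonempty open set. Suppose $\mathcal LV\le-cV+K$ for a smooth $V\ge1$ with compact sublevel sets. Then the diffusion is non-explosive and ergodic, and its unique invariant law has a density. The transition laws converge to it in total variation, locally uniformly in the starting point (Meyn and Tweedie, 1993; Khasminskii, 2012).

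**Lemma A.1.** *Suppose $\varepsilon\le1$. There are a vector $\bar g=\nabla L(0)+O(\varepsilon)$ and a symmetric matrix $B=O(\sigma)$ such that*
$$
m=C^\top\bar g,\qquad\mu'=\mu+\Sigma\bar g,\qquad\|S^{\pm1}\|\le1+\|B\|,\qquad S^{\pm2}=I\pm B+\tfrac12B^2+O(\|B\|^3).
$$
*Under (ANT), $B=O(\sigma^2)$. Moreover,*
$$
\mathbb E_t\bar g=-\nabla R(\mu)+O(\sigma^2)=-\mu+O(\varepsilon^2),\qquad\mathbb E_t\bar g\bar g^\top=I+O(\varepsilon),\qquad\mathbb E_t[\bar g\otimes B]=O(\sigma^2), \tag{4}
$$
$$
\mathbb E_tB=-A+O(\varepsilon\sigma^2),\qquad\mathbb E_tS^{\pm2}=I+\Big(\frac{\kappa(p+2)}8\mp1\Big)A+\frac\kappa8\sigma^2I+O(\varepsilon\sigma^2), \tag{5}
$$
*and, for every symmetric $\mathcal F_t$-measurable matrix $P$,*
$$
\mathbb E_t(\operatorname{tr}PB)^2=\kappa\operatorname{tr}(P^2A)+O(\varepsilon\sigma^2\|P\|^2). \tag{6}
$$

*Proof.* The objective in (2) is 1-strongly concave in $(m,S)$ for the Frobenius norm, and it tends to $-\infty$ as $S$ becomes singular. Hence it has a unique maximizer. Its gradient at $(0,I)$ is $O(\sigma)$, so $m=O(\sigma)$ and $S-I=O(\sigma)$.

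Let $g_j=\nabla L(\mu+C(m+SZ_j))$, and let $\bar g$ be their average. The first-order conditions are
$$
m=C^\top\bar g,\qquad S-S^{-1}=B:=\operatorname{sym}\Big(\frac1M\sum_jC^\top g_jZ_j^\top\Big).
$$
Thus $S^{\pm1}=(I+B^2/4)^{1/2}\pm B/2$, which gives the stated bound and expansion for $S$.

Let $g=\nabla L(\mu)$ and $H=-\nabla^2L(\mu)$. Taylor's theorem gives $g_j=g-HCZ_j+O(\sigma^2)$. Therefore
$$
\bar g=g-HC\bar z+O(\sigma^2),\qquad B=B_1-\operatorname{sym}\Big(C^\top HC\,\frac1M\sum_jZ_jZ_j^\top\Big)+O(\sigma^3),
$$
where $B_1=\operatorname{sym}(x\bar z^\top)$ and $x=C^\top g$. Under (ANT), $B_1=0$.

The draws are independent of $(g,H)$. By (A1), $\mathbb E_tgg^\top$ and $\mathbb E_tH$ both equal $I+O(|\mu|)$. This proves (4) and the formula for $\mathbb E_tB$.

Finally, $\mathbb E_txx^\top=A+O(\varepsilon\sigma^2)$, and
$$
\operatorname{tr}PB_1=x^\top P\bar z,\qquad4B_1^2=(x^\top\bar z)(x\bar z^\top+\bar zx^\top)+|\bar z|^2xx^\top+|x|^2\bar z\bar z^\top .
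$$
Taking expectations gives (6) and $4\mathbb E_tB^2=\kappa\{(p+2)A+\sigma^2I\}+O(\varepsilon\sigma^2)$. The second formula in (5) follows. ∎

Call an increment $\Delta$ *regular at scale $s$* if $\Delta=O(\sqrt s)$ and $e^{|\Delta|}=O(1)$. Since $e^x\le1+x+x^2e^{|x|}$, such an increment satisfies
$$
\mathbb E_te^{\eta\Delta}\le1+\eta\,\mathbb E_t\Delta+K\eta^2s,\qquad|\eta|\le1. \tag{7}
$$

For constants $a,\lambda\ge1$, define
$$
u=a+|y|^2,\qquad w=y/\sqrt u,\qquad h=w^\top Aw=|\mu|^2/u,\qquad v=|\mu|^2+\lambda\sigma^2 .
$$
Note that $|w|<1$ and $|w|^2/\operatorname{tr}\Omega\le h\le\sigma^2$.

**Lemma A.2.** *Suppose $\varepsilon\le1$. The increments of $\log\det\Omega$, $\log\operatorname{tr}\Omega$, $\log\sigma^2$, $\log u$ and $\log v$ are regular at scale $\sigma^2$. Uniformly in $a$,*
$$\mathbb E_t\Delta\log\det\Omega=\sigma^2+O(\varepsilon\sigma^2), \tag{8}$$
$$\mathbb E_t\Delta\operatorname{tr}\Omega=p\Big(1+\frac{\kappa(p+2)}8\Big)+\Big(\frac\kappa8+O(\varepsilon)\Big)\sigma^2\operatorname{tr}\Omega, \tag{9}$$
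$$\mathbb E_t\Delta\sigma^2=\Big(\frac{\kappa(p+2)}8-1\Big)\operatorname{tr}A^2+\frac\kappa8\sigma^4+O(\varepsilon\sigma^4), \tag{10}$$
$$\mathbb E_t\Delta\log\sigma^2=\frac{\mathbb E_t\Delta\sigma^2}{\sigma^2}-\frac{\kappa\operatorname{tr}A^3}{2\sigma^4}+O(\varepsilon\sigma^2), \tag{11}$$
$$\mathbb E_t\Delta\log u=\frac\kappa8\sigma^2|w|^2-\Big(1-\frac{\kappa(p+2)}8+\frac\kappa2|w|^2\Big)h+O\big(\sigma^2(\varepsilon+u^{-1/2})\big). \tag{12}$$

*Proof.* We have
$$
\Omega'=C^{-\top}S^{-2}C^{-1},\qquad\operatorname{tr}\Omega'=\operatorname{tr}(A^{-1}S^{-2}),\qquad\sigma'^2=\operatorname{tr}(AS^2),\qquad y'=S^{-1}(y+m).
$$
Also $|\Delta\mu|\le\sigma|m|$. Hence each of the five increments is at most $K\log\{(1+\|B\|)(1+|m|)\}$ in absolute value, which proves regularity. Formulas (9) and (10) follow from (5).

For the others, use
$$|\log(1+x)-x+x^2/2|\le|x|^3/\min(1,1+x).$$
Applied to the eigenvalues of $S^{-2}$, this gives $\Delta\log\det\Omega=-\operatorname{tr}B+O(\sigma^3)$, and hence (8). Applied to $x=\operatorname{tr}P(S^2-I)$ with $P=A/\sigma^2$, together with (6), it gives (11).

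For (12), take
$$
x=\frac{u'}u-1=\frac{2\mu^\top\bar g}{u}+w^\top(S^{-2}-I)w+O(\sigma^2u^{-1/2}).
$$
The first term is $O(\sigma u^{-1/2})$ and has conditional mean $-2h+O(\varepsilon\sigma^2)$. By (5), the second has conditional mean
$$\Big(1+\frac{\kappa(p+2)}8\Big)h+\frac\kappa8\sigma^2|w|^2+O(\varepsilon\sigma^2).$$
By (6) with $P=ww^\top$, we get $\mathbb E_tx^2=\kappa|w|^2h+O(\sigma^2(\varepsilon+u^{-1/2}))$. These three estimates give (12). ∎

The next lemma is a form of the classical BvM theorem.

**Lemma A.3.** *Let $\bar\xi_t=t^{-1}\sum_{s\le t}\nabla L_s(0)$. Almost surely, $d_V(\Pi(\cdot\mid\mathbf D_{1:t}),\mathcal N(\bar\xi_t,I/t))\le t^{-1/2+o(1)}$.*

*Proof.* Let $\ell_t(x)$ be the posterior log-density of $x=\sqrt t\,\theta$, minus its value at zero. By Taylor's theorem, the strong law and the law of the iterated logarithm,
$$\ell_t(x)=\sqrt t\,\bar\xi_t^\top x-|x|^2/2+O(t^{-1/2}\log^4t)$$
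uniformly on $|x|\le\log t$. Also $\sqrt t\,|\bar\xi_t|=O(\sqrt{\log\log t})$. By concavity, $\ell_t(x)\le-|x|(\log t)/4$ outside this ball for large $t$. Both distributions therefore give the outside a mass smaller than any power of $1/t$. ∎

## Appendix B. Proofs for Section 4

### B.1 Stability

**Lemma B.1.** *Suppose $\kappa p<8$. There are constants $\varepsilon_0,c\in(0,1]$ and $\gamma>0$, and a smooth function $V\ge1$ with $\max(\|X\|,\|X^{-1}\|)\le V(X)^\gamma$, such that*
$$
\mathbb E_tV(X_{t+1})\le(1-c/t)V(X_t)+K/t\qquad\text{whenever }\varepsilon_t\le\varepsilon_0,\ t\ge1. \tag{13}
$$
*If $\kappa p^2\le1$, the same inequality holds for a smooth function $V_*(X,U)\ge1$ with compact sublevel sets.*

*Proof.* Choose $b>p$ with $\kappa b<8$, and let
$$\Phi(X)=b\log(1+\operatorname{tr}X)-\log\det X .$$
Since $\det X\le\lambda_{\min}(X)(1+\operatorname{tr}X)^{p-1}$, we have $e^\Phi\ge\max\{\|X^{-1}\|,(1+\operatorname{tr}X)^{b-p}\}$. Also
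$$\Phi(X_t)=b\log(t+\operatorname{tr}\Omega_t)-\log\det\Omega_t-(b-p)\log t .$$
Thus $\Delta\Phi$ is regular at scale $\sigma^2+1/t$. Let $K_0=1+p\{1+\kappa(p+2)/8\}$. By (8), (9) and $\log x\le x-1$,
$$
\mathbb E_t\Delta\Phi\le-\Big(1-\frac{\kappa b}8-K\varepsilon\Big)\sigma^2-\frac{b-p}{t+1}+\frac{bK_0}{t+\operatorname{tr}\Omega}. \tag{14}
$$
Take $\varepsilon_0$ and $\eta$ small, and set $V=e^{\eta\Phi}$. Since $t\sigma^2=\operatorname{tr}X^{-1}$, inequality (7) gives
$$
\mathbb E_t\Delta V\le\frac{\eta V}t\Big(-c-c\operatorname{tr}X^{-1}+\frac{bK_0}{1+\operatorname{tr}X}\Big).
$$
The bracket is at most $-c/2$ outside a compact subset of $\mathcal S_{++}^p$, and $V$ is bounded on that subset. This proves (13).

Now suppose $\kappa p^2\le1$, so that $\kappa(p+2)/8\le3/8$. Take $b=5p/4$ and $\Phi_*=\Phi+5p^2\log u$, where $u=a+U^\top XU$. Then $bK_0<3p^2$ and $\kappa(b+5p^2)/8\le25/32$. By (12) and (14),
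$$
\mathbb E_t\Delta\Phi_*\le-\Big(\frac7{32}-K\varepsilon-\frac K{\sqrt a}\Big)\sigma^2-\frac{b-p}{t+1}+\frac{3p^2}{t+\operatorname{tr}\Omega}-\frac{25p^2|w|^2}{8\operatorname{tr}\Omega}.
$$
Fix $a$ large. The last two terms have a nonpositive sum when $|y|^2\ge24a$. The preceding argument therefore applies to $V_*=e^{\eta\Phi_*}$, with an exceptional set that is compact in $(X,U)$. ∎

For $k\ge\max(t_0,1)$, let $\tau_k=\inf\{t\ge k:\varepsilon_t>\varepsilon_0\}$ and $\widetilde V_t=V(X_t)\mathbf 1\{t\le\tau_k\}$. Iterating (13) gives
$$
\mathbb E[\widetilde V_t\mid\mathcal F_k]\le K+(k/t)^cV(X_k). \tag{15}
$$
The same holds for $V_*$. For $\delta>0$, the process $(k/t)^\delta\widetilde V_t+Kk^\delta\sum_{s\ge t}s^{-1-\delta}$ is a nonnegative supermartingale. Hence
$$
\mathbb P\Big(\sup_{t\ge k}(k/t)^\delta\widetilde V_t>\Lambda\ \Big|\ \mathcal F_k\Big)\le\frac{V(X_k)+K_\delta}\Lambda. \tag{16}
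$$
We decrease $\varepsilon_0$ so that $R(\theta)$ and $|\nabla R(\theta)|^2$ are comparable to $|\theta|^2$ on $|\theta|\le\varepsilon_0$. For $\varepsilon\le\varepsilon_0$, Taylor's theorem and (4) give
$$
\mathbb E_tR(\mu')\le R(\mu)-c\lambda_{\min}(\Sigma)R(\mu)+K\sigma^4. \tag{17}
$$

**Lemma B.2.** *Suppose $\kappa p<8$. Up to a null set, $\mathcal E=\bigcup_k\{\tau_k=\infty\}$. Almost surely on $\mathcal E$,*
$$
\|X_t^{\pm1}\|\le t^{o(1)},\qquad\liminf_tV(X_t)<\infty,\qquad\sum_{s\le t}\sigma_s^2\sim p\log t,\qquad|\mu_t|\le t^{-(8-\kappa p)/16+o(1)}.
$$

*Proof.* Clearly $\mathcal E\subset\bigcup_k\{\tau_k=\infty\}$. Work on $\{\tau_k=\infty\}$. The first bound follows from (16), since $\delta$ is arbitrary. In particular, $\sigma_t\to0$ and $\sum\sigma_t^4<\infty$.

By (15) and Fatou's lemma,
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t=k}^T\frac{V(X_t)}t<\infty .$$
This proves the second bound. Since $\lambda_{\min}(\Sigma_t)\ge V(X_t)^{-\gamma}/t$, Jensen's inequality also gives $\sum\lambda_{\min}(\Sigma_t)=\infty$. Applying (F2) to (17), stopped at $\tau_k$, we obtain $R(\mu_t)\to0$. Thus $\mathcal E$ occurs.

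By (8) and (F1), $\log\det\Omega_t\sim\sum_{s\le t}\sigma_s^2$. By the first bound, $\log\det\Omega_t\sim p\log t$. This proves the third assertion.

For the last one, either $\kappa=0$ or $p\le8M-1$. In both cases $1-\kappa(p+2)/8\ge-\kappa/8$. Since $h\le\sigma^2$, the second term of (12) is at most $\kappa(1-|w|^2)\sigma^2/8$. Hence
$$\mathbb E_t\Delta\log u\le\big(\kappa/8+K\varepsilon+Ka^{-1/2}\big)\sigma^2 .$$
Sum over time, apply (F1), and let $a\to\infty$. This gives $|y_t|^2\le t^{\kappa p/8+o(1)}$. Finally, $|\mu_t|\le\sigma_t|y_t|$. ∎

*Proof of Proposition 2.* Take $\delta=1/(4\gamma)$. Let $\tau'$ be the first $t\ge k$ with $(k/t)^\delta V(X_t)>\Lambda$. Before $\tau'$ we have $\sigma_t^2\le p\Lambda^\gamma(t/k)^{1/4}/t$, so $\sum_{k\le t<\tau'}\sigma_t^4\le K_\Lambda/k$.

For large $k$, the event $\tau_k<\tau'$ therefore forces $|\mu_{\tau_k}|>\varepsilon_0/2$, and then $R(\mu_{\tau_k})\ge c$ by convexity. Optional stopping in (17), together with (16), gives
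$$
\mathbb P(\tau_k<\infty\mid\mathcal F_k)\le\frac{V(X_k)+K}\Lambda+K|\mu_k|^2+\frac{K_\Lambda}k .
$$
Let $k\to\infty$ and then $\Lambda\to\infty$, and apply Lemma B.2. ∎

### B.2 Diffusion limit

Let $\mathcal L$ be the generator of (3). Its diffusion matrix is positive definite when $\kappa>0$, because $\operatorname{tr}(P\,dX)$ has quadratic variation $\kappa\operatorname{tr}(P^2X)\,ds$ for symmetric $P$.

**Lemma B.3.** *Assume (IID).*

1. *For smooth, compactly supported $f$, we have $t\,\mathbb E_t\Delta f(X_t,U_t)=\mathcal Lf(X_t,U_t)+o(1)$, uniformly for $(X_t,U_t)$ in compact sets.*
2. *Suppose $p<8M$. Start at time $k\to\infty$ from deterministic states with $X_k\to x\in\mathcal S^p_{++}$ and $\mu_k\to0$. Then $(X_{\lfloor ke^s\rfloor})_{s\ge0}$ converges weakly to the first component of (3), started at $x$. If $U_k$ also converges, the convergence is joint with $U$.*

*Proof.* For $X_t$ in a compact set, $\sigma$ has order $t^{-1/2}$ and $\|C^{-1}\|$ has order $t^{1/2}$. Since $C^{-\top}AC^{-1}=I$, formula (5) gives
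$$
\mathbb E_t\Delta\Omega=\Big(1+\frac{\kappa(p+2)}8\Big)I+\frac\kappa8(\operatorname{tr}X^{-1})X+O(\varepsilon).
$$
Also $\Delta X=(\Delta\Omega-X)/(t+1)=O(t^{-1/2})$. Applying (6) to $C^{-1}PC^{-\top}$, for a fixed symmetric $P$, gives
$$t\,\mathbb E_t(\operatorname{tr}P\Delta X)^2=\kappa\operatorname{tr}(P^2X)+O(\varepsilon).$$

If $U_t$ is bounded as well, then $\varepsilon=O(t^{-1/2})$ and
$$\Delta U=\frac U{2t}+\frac{X^{-1}\bar g}{\sqrt t}+O(t^{-3/2}).$$
By (4), this increment has conditional mean $(I/2-X^{-1})U/t$, covariance $X^{-2}/t$ and zero covariance with $\Delta X$, all up to $O(t^{-3/2})$. Third moments of both increments are $O(t^{-3/2})$. Taylor's theorem proves part 1.

Apply part 1 to nonnegative cutoffs of $V$ that lie below $V$ and agree with it near a given point. Then (13) yields $\mathcal LV\le-cV+K$. The same holds for $V_*$ when $p^2\le M$. By (F4), $X$ does not explode. Neither does $U$, whose equation is linear given $X$.

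By (17), $\mu$ tends to zero uniformly in probability on bounded intervals of $s$, up to the exit of $X$ from any compact set. Each step lasts $\log(1+1/t)$ in the time $s$. The moment estimates above and (F3) now give part 2. ∎

*Proof of Theorem 1.* Suppose the distance tends to zero in probability. By Lemma A.3, $X_t\to I$ and $U_t-\sqrt t\,\bar\xi_t\to0$ in probability. In particular, $U_t\Rightarrow\mathcal N(0,I)$.

Take $f(X,U)=\varphi(X)\chi(U)$, with both factors smooth, nonnegative and compactly supported. Let $\varphi(X)=\operatorname{tr}\{(X-I)^2\}$ near $I$, and let $\chi\not\equiv0$. Outside the support of $f$ we have $\Delta f\ge0=\mathcal Lf$. On the support, Lemma B.3(1) applies. Therefore
$$t\,\mathbb E\Delta f(X_t,U_t)\ge\mathbb E\mathcal Lf(X_t,U_t)-o(1).$$
Since $\mathcal Lf(I,U)=\kappa p(p+1)\chi(U)/2$, the right side has a positive limit. Summing over $t$ gives $\mathbb Ef(X_t,U_t)\to\infty$, although $f$ is bounded. ∎

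*Proof of Theorem 3.* By (F4), the invariant law $\nu=\nu_{p,M}$ exists, is unique and has a density. Itô's formula gives
$$d\log\det X=(\operatorname{tr}X^{-1}-p)\,ds+d\mathcal M,\qquad d\langle\mathcal M\rangle=\kappa\operatorname{tr}X^{-1}ds,$$
for a local martingale $\mathcal M$. In stationarity, $s^{-1}\int_0^s\operatorname{tr}X^{-1}$ converges almost surely to $\int\operatorname{tr}X^{-1}d\nu\in(0,\infty]$. Moreover, $\mathcal M_s=o(\langle\mathcal M\rangle_s)$, and $s^{-1}\log\det X(s)\to0$ in probability. Hence $\int\operatorname{tr}X^{-1}d\nu=p$. By uniqueness, $\nu$ is invariant under orthogonal conjugation, so $\int X^{-1}d\nu=I$.

Let $f$ be continuous with $|f|\le1$, and let $P_s$ be the semigroup of $X$. Fix $k$, $\Lambda$ and $s$, and put $t'=\lceil te^{-s}\rceil$. The events $\{\tau_k>t'\}$ decrease to $\{\tau_k=\infty\}$, and $\mu_{t'}\mathbf 1\{\tau_k>t'\}\to0$ by Lemma B.2. By (15),
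$$\limsup_t\mathbb P\big(V(X_{t'})>\Lambda,\ \tau_k>t'\big)\le K/\Lambda .$$
Condition on $\mathcal F_{t'}$ and apply Lemma B.3(2). This gives
$$
\limsup_t\big|\mathbb E[(f(X_t)-\nu f)\mathbf 1\{\tau_k=\infty\}]\big|\le\sup_{V\le\Lambda}|P_sf-\nu f|+2K/\Lambda .
$$
Let $s$, $\Lambda$ and $k$ tend to infinity, in this order. By (F4) and Lemma B.2, $\mathbb E[f(X_t)\mid\mathcal E]\to\nu f$. When $p^2\le M$, the same argument with $V_*$ applies to $(X,U)$. ∎

### B.3 The one-dimensional case

*Proof of Theorem 4.* For the diffusion (3), put $J=1/X$ and $y=\sqrt X\,U$. Use the clock $d\tau=J\,ds$. By Itô's formula, with new independent Brownian motions $W$ and $\beta$,
$$
dJ=\{1-(1-\tfrac\kappa2)J\}\,d\tau-\sqrt\kappa\,J\,dW,\qquad dy=-(\tfrac12-\tfrac\kappa8)y\,d\tau+\tfrac{\sqrt\kappa}2\,y\,dW+d\beta .
$$
These linear equations have fundamental solutions $e^{-\tau-\sqrt\kappa W_\tau}$ and $e^{(-\tau+\sqrt\kappa W_\tau)/2}$. Solving them and reversing time shows that $(J,y)$ converges in law to $(J_-,\sqrt{J_+}\,Z)$, where
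$$J_\pm=\int_0^\infty e^{-r\pm\sqrt\kappa W_r}\,dr$$
and $Z\sim\mathcal N(0,1)$ is independent of $W$.

Dufresne's identity states that $\int_0^\infty e^{2(W_r-\alpha r)}dr$ has the law of $1/\chi^2_{2\alpha}$ for $\alpha>0$. After rescaling time, $J_+$ and $J_-$ each have the law of $4M/\chi^2_{4M}$.

Let $\mathbb E_*$ denote expectation under the invariant law of (3). By Theorem 3, $\mathbb E_*J=1$. By the ergodic theorem, the $\tau$-time average of a bounded continuous $f(J,y)$ converges to $\mathbb E_*[Jf(J,y)]$. Comparing with the limit above, we obtain, for every measurable $f\ge0$,
$$
\mathbb E_*f(J,y)=\mathbb E\big[J_-^{-1}f\big(J_-,\sqrt{J_+}\,Z\big)\big].
$$
Thus $X$ has the size-biased law of $\chi^2_{4M}/(4M)$, which is $\chi^2_{4M+2}/(4M)$. The variable $U=\sqrt J\,y$ is symmetric, and $\mathbb E_*U^2=\mathbb EJ_+=2M/(2M-1)$.

Let $\psi(x)=\mathbb P(|Z|\le z\sqrt x)$. The limiting coverage is $\mathbb E[J_-^{-1}\psi(J_+^{-1})]$. The first factor increases with the path $W$, and the second decreases. Increasing functions of independent variables are nonnegatively correlated (Esary et al., 1967). Apply this to the increments of $W$, after discretizing the integrals and truncating the first factor, and pass to the limit. We get
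$$
\mathbb E[J_-^{-1}\psi(J_+^{-1})]\le\mathbb EJ_-^{-1}\cdot\mathbb E\psi(J_+^{-1})=\mathbb P(|T_{4M}|\le z).
$$
Since $\psi$ is strictly concave and $\mathbb EJ_+^{-1}=1$, this is less than $\psi(1)$. ∎

## Appendix C. Proofs for Section 5

*Proof of Theorem 5.* Lemma B.2 gives the upper bound on $|\mu_t|$ and the order of $\Sigma_t$. For the lower bound, put
$$r=8M+2-p,\qquad\rho=\frac{\kappa r}8=1-\frac{\kappa(p-2)}8 .$$
The hypothesis implies $3\le r<2p$, $p\ge4$ and $0<\rho<1$. Take $a=1$ and define
$$
\Psi=\log u-\frac\rho2\log v-\frac\rho{2p}\log\det\Omega=\log(1+U^\top XU)-\frac\rho2\log\big\{(|U|^2+\lambda\operatorname{tr}X^{-1})(\det X)^{1/p}\big\}.
$$
By the inequality of arithmetic and geometric means, $\Psi\le\log u$. Also $\Psi\to\infty$ as $|U|\to\infty$, locally uniformly in $X$.

**Step 1: Drift of $\Psi$.** Since $|w|^2=1-1/u$, formula (12) gives
$$\mathbb E_t\Delta\log u=\frac\kappa8\sigma^2-\rho h+O\big(\sigma^2(\varepsilon+u^{-1/2})\big).$$
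Let $\omega=\lambda\sigma^2/v\in(0,1]$, and let $D=1+(4-r)\operatorname{tr}A^2/\sigma^4$. By (4), (10) and $\log x\le x-1$,
$$
\mathbb E_t\Delta\log v\le-\frac{2\mu^\top\Sigma\mu}v+\frac\kappa8\omega D\sigma^2+K\sigma^2(\varepsilon+\lambda^{-1}).
$$
The Cauchy–Schwarz inequality gives $|\mu|^4\le(\mu^\top\Sigma\mu)\,u$. Hence
$$\frac{\mu^\top\Sigma\mu}v\ge h(1-\omega)\ge h-\frac{\lambda\sigma^2}u .$$
Combine these bounds with (8). The terms in $h$ cancel, leaving
$$
\mathbb E_t\Delta\Psi\ge\frac{\kappa\sigma^2}{16}\Big(\frac{2p-r}p-\rho\omega D\Big)-K\sigma^2\big(\varepsilon+\lambda^{-1}+\lambda u^{-1/2}\big), \tag{18}
$$
where $K$ does not depend on $\lambda$.

The first bracket in (18) is bounded below by a positive constant. To see this, recall that $1/p\le\operatorname{tr}A^2/\sigma^4\le1$.

- If $r\ge4$, then $D\le(p+4-r)/p\le(2p-r)/p$, and $\rho<1$.
- If $r=3$, then $p\ge7$, $\rho\le3/8$ and $D\le2$.

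Fix $\lambda$ large, and then decrease $\varepsilon_0$. Since $\Psi\le\log u$, there is a level $\Psi_0$ such that $\mathbb E_t\Delta\Psi\ge c\sigma^2$ whenever $\Psi\ge\Psi_0$ and $\varepsilon\le\varepsilon_0$.

**Step 2: $\Psi_t\to\infty$ on $\mathcal E$.** By (7), for small $\eta>0$ the process $\exp\{-\eta\max(\Psi_t,\Psi_0)\}$, stopped at $\tau_k$, is a bounded supermartingale. It therefore converges, and it suffices to prove $\limsup\Psi_t=\infty$ on $\mathcal E$.

Fix $\ell$ and $\Lambda$. We claim that, for all large $t$,
$$
\mathbb P\big(\max(\Psi_t,\Psi_{2t})>\ell\mid\mathcal F_t\big)\ge c_{\ell,\Lambda,\lambda}>0\qquad\text{on }\{V(X_t)\le\Lambda\}.
$$
If $|U_t|$ is large enough, then $\Psi_t>\ell$ already. Otherwise $(X_t,U_t)$ lies in a fixed compact set. The claim then follows from Lemma B.3(2), because the diffusion charges the open set $\{\Psi>\ell\}$ at time $\log2$.

By Lemma B.2, on $\mathcal E$ there is an integer $\Lambda$ with $V(X_t)\le\Lambda$ infinitely often. By Lévy's zero–one law, $\mathbb P(\sup_s\Psi_s\le\ell\mid\mathcal F_t)$ converges to the indicator of that event. The claim shows that the limit cannot be one on $\mathcal E$. Since $\ell$ is arbitrary, $\limsup\Psi_t=\infty$ there.

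**Step 3: The exponent.** Work on $\mathcal E$. By Lemma B.2, $\sum_{s\le t}\sigma_s^2\sim p\log t$ and
$$\Psi_t=(1-\rho/2)\log(1+|U_t|^2)+o(\log t).$$
By (F1), the martingale part of $\Psi_t$ is $o(\log t)$. Steps 1 and 2 thus give $|U_t|\ge t^c$ eventually. It follows that $\omega_t\to0$ and $u_t\to\infty$.

Now sum (18) again, and let $\lambda\to\infty$ along the integers. This yields
$$
\liminf_t\frac{\log|U_t|^2}{\log t}\ge\frac{\kappa(2p-r)}{16(1-\rho/2)}=\frac{3p-8M-2}{8M+p-2}.
$$
Since $|\mu_t|^2=|U_t|^2/t$, this is the stated lower bound.

Finally, $\mu_t^\top\Omega_t\mu_t\to\infty$, which proves the assertion about credible ellipsoids. The distribution $\Pi_t$ concentrates within $t^{-1/2+o(1)}$ of $\mu_t$. By Lemma A.3, the full posterior concentrates within $t^{-1/2+o(1)}$ of zero. Their distance therefore tends to one. ∎

*Proof of Theorem 6.* Let $q_j=\operatorname{tr}A^j/\sigma^{2j}$, so that $0<q_3\le q_2$. By (10) and (11),
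$$
\mathbb E_t\Delta\log\sigma^2=\frac{\sigma^2}{8M}\big\{1+(p+2-8M)q_2-4q_3\big\}+O(\varepsilon\sigma^2).
$$
When $p\ge8M+2$, the expression in braces is at least one. By (7), there are $\varepsilon_0,c>0$ and $\eta\in(0,1)$ such that
$$
\mathbb E_t\sigma_{t+1}^{-2\eta}\le\sigma_t^{-2\eta}-c\,\sigma_t^{2-2\eta}\qquad\text{whenever }\varepsilon_t\le\varepsilon_0 .
$$
Define $\tau_k$ with this $\varepsilon_0$, and apply (F2) to the stopped process. On $\{\tau_k=\infty\}$, the sequence $\sigma_t^{-2\eta}$ is bounded and $\sum\sigma_t^{2-2\eta}<\infty$.

The first property keeps $\sigma_t$ away from zero, while the second forces $\sigma_t\to0$. Hence $\tau_k<\infty$ almost surely for every $k$. That is, $|\mu_t|+\sigma_t>\varepsilon_0$ infinitely often. Since $\int|\theta|^2d\Pi_t=|\mu_t|^2+\sigma_t^2$, the theorem follows. ∎

## Appendix D. Proof for Section 6

*Proof of Theorem 7.* We work on $\{\tau_k=\infty\}$, and stop all martingales at $\tau_k$. Lemma B.2 with $\kappa=0$ gives
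$$\varepsilon_t\le t^{-1/2+o(1)},\qquad\sigma_t^2\|\Omega_t\|\le t^{o(1)}.$$

**Step 1: The precision.** Under (ANT) we have $B=O(\sigma^2)$, so $\Delta\Omega=O(\sigma^2\|\Omega\|)$. By (5),
$$\mathbb E_t\Delta\Omega=I+O(\varepsilon\sigma^2\|\Omega\|).$$
Thus the increments of $\Omega_t-tI$ have conditional means of norm at most $t^{-1/2+o(1)}$ and conditional second moments at most $t^{o(1)}$. By (F1),
$$\|X_t-I\|\le t^{-1/2+o(1)},\qquad\|(t+1)\Sigma_t-I\|\le t^{-1/2+o(1)}.$$

**Step 2: The mean.** Let $d_t=t(\mu_t-\bar\xi_t)$. Then
$$
d_{t+1}-d_t=\big\{\mu_t+\bar g-\nabla L_{t+1}(0)\big\}+\big\{(t+1)\Sigma_t-I\big\}\bar g .
$$
By Lemma A.1, the first term is $O(\varepsilon_t)$ and has conditional mean $O(\varepsilon_t^2)$. In the second term, $\bar g=O(1)$ and $\mathbb E_t\bar g=O(\varepsilon_t)$. By Step 1, the conditional mean and the conditional second moment of $d_{t+1}-d_t$ are both at most $t^{-1+o(1)}$. Hence (F1) gives $|d_t|\le t^{o(1)}$.

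**Step 3: Total variation.** Pinsker's inequality for two normal distributions gives, for large $t$,
$$
d_V\big(\Pi_t,\mathcal N(\bar\xi_t,I/t)\big)\le K\big(\|X_t-I\|+t^{-1/2}|d_t|\big)\le t^{-1/2+o(1)}.
$$
Combine this with Lemma A.3, and take the union over $k$. ∎
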